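\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\Es}{{\rm E}_*}
\newcommand{\Var}{{\rm Var}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\di}{{\rm Diag}}
\newcommand{\dd}{{\rm d}}
\newcommand{\mb}{\mathbf}
\newcommand{\cI}{\mathcal I}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title[Optimal homoscedasticity tests]{Asymptotically optimal homoscedasticity tests for high-dimensional fixed design regressions with non-normal errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

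\keywords{Homoscedasticity, high-dimensional regression, fixed design, local asymptotic normality, Fisher information, power envelope}

\begin{abstract}
We find the largest local power that a test of homoscedasticity can have in a linear regression with deterministic covariates whose number is proportional to the sample size, and we construct a test that attains it. The errors have a smooth, symmetric, strongly log-concave density. The leverages may be unequal, and the off-diagonal entries of one weighted projection matrix need only be small on average. The main step is a proof that the residuals form a locally asymptotically normal experiment, with an explicit score and an explicit Fisher information.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{A brief review of the power of homoscedasticity tests}

We observe
\begin{equation}
y_i=\mb x_i\beta+\ep_i,\qquad \ep_i=\sigma_i\xi_i,\qquad i=1,\dots,n,
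\end{equation}
where the $\mb x_i$ are the rows of a deterministic $n\times p$ matrix $\mb X$ of rank $p$, the vector $\beta\in\mathbb R^p$ is unrestricted, and the $\xi_i$ are independent with density $f$. The hypothesis of interest is
\begin{equation}
H_0:\ \sigma_1=\dots=\sigma_n=\sigma\quad\text{for some }\sigma>0 .
\end{equation}
Write $\mb P=(p_{ij})=\Id-\mb X(\mb X^\top\mb X)^{-1}\mb X^\top$, and let $\hat\ep=\mb P\mb y$ be the residuals.

For fixed $p$ the standard tests are those of Breusch and Pagan \cite{BP} and White \cite{Wh}, and the theory of local power goes back to Bickel \cite{Bi}. With symmetric errors, the best test in that setting does as well as if the errors had been observed.

When $p$ is proportional to $n$, the residuals no longer approximate the errors. For normal errors and normal covariates, Li and Yao \cite{LY} proposed the coefficient of variation statistic $T=n\sum\hat\ep_i^4/(\sum\hat\ep_i^2)^2-1$. Bai, Pan and Yin \cite{BPY} established its asymptotic normality for fixed designs and symmetric non-normal errors. They expressed its mean and variance through Hadamard powers of $\mb P$, and showed that unequal leverages cannot be ignored. Their work leaves open how much power is available in this setting and which statistic delivers it. For normal errors one can use the explicit likelihood of the residuals \cite{Ve}. For other errors that likelihood is an integral over $p$ nuisance parameters, and the errors cannot be estimated consistently.

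The closest earlier results concern the estimation of $\beta$. For normal random designs, El Karoui et al.\ \cite{EK} and Donoho and Montanari \cite{DM} found the limiting risk of M-estimators, and Bean et al.\ \cite{BBEY} found the optimal loss. For fixed designs, Lei, Bickel and El Karoui \cite{LBE} proved the normality of single coordinates, without a formula for the variance. Limits of message passing iterations are known for matrices with little or no randomness \cite{DLS,DSL,WZF,GJKP}, typically when the off-diagonal entries are at most $n^{-1/2+o(1)}$. These results describe single coordinates, or averages to leading order. The testing problem requires sums of $n$ terms to be understood on the scale $\sqrt n$, together with a bound valid for all tests.

This paper supplies both. We show that the residual experiment is locally asymptotically normal, compute its Fisher information from the design, and identify its score with a statistic obtained from one convex minimization. To our knowledge, no efficiency bound for this testing problem was available for non-normal errors when $p/n$ stays away from zero.

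Section 2 states the theorem and works out two classes of designs. Section 3 contains the proofs.

\section{Main Theorem and Examples}

\subsection{The Main Theorem}

Products, quotients and functions of vectors are taken coordinatewise. We write $[u]$ for the diagonal matrix with diagonal $u$, $\di(\mb Z)$ for the diagonal of $\mb Z$, and $\circ$ for the Hadamard product. The Euclidean and Frobenius norms are both written $|\cdot|$, and $\cX$ is the column space of $\mb X$. Constants $C$ do not depend on $n$ or $i$. We assume the following.

\begin{itemize}
\item[(A1)] $f=e^{-V}$, where $V$ is even and smooth, $\inf V''>0$, and each derivative of $V$ of order at least two is bounded.
\item[(A2)] $c_0\le p_{ii}\le1-c_0$ for all $i$ and $n$, with $c_0>0$.
\end{itemize}

For $\tau>0$ let $f_\tau$ be the density of $\xi+\tau Z$, where $\xi\sim f$ and $Z\sim N(0,1)$ are independent. Put
\[
\phi=-\frac{f_\tau'}{f_\tau},\quad \chi=\frac{f_\tau''}{f_\tau},\quad
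I(\tau)=\int\phi^2f_\tau,\quad J(\tau)=\int\chi^2f_\tau,\quad
w(\tau)=\frac{I(\tau)}{1-\tau^2I(\tau)} .
\]
We give each observation its own level $\tau_i$, and a subscript $i$ on these quantities means $\tau=\tau_i$. With $\mb W=[w]$, the levels are defined by the $n$ equations
\begin{equation}\label{design}
M_{ii}=I(\tau_i),\qquad\text{where}\quad \mb M=\mb W-\mb W\mb X(\mb X^\top\mb W\mb X)^{-1}\mb X^\top\mb W .
\end{equation}
Let $\mb N$ have zero diagonal and entries $N_{ij}=M_{ij}^2/(M_{ii}M_{jj})^2$ for $i\ne j$, and set
\[
\mb L=2\,\Id-\mb N[J-2I^2].
\]

\begin{prop}\label{prop}
Under {\rm(A1)} and {\rm(A2)}, the system \eqref{design} has a unique solution, $1/C\le\tau_i\le C$, and $\mb L^{-1}$ exists and has operator norm at most $C$. If $\tau^0$ has entries in a fixed compact subset of $(0,\infty)$ and $\mb M^0$ is the matrix built from it, then
\[
|\tau-\tau^0|+|\mb M-\mb M^0|\le C\,|\di(\mb M^0)-I(\tau^0)| .
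\]
\end{prop}

Our last assumption is
\begin{itemize}
\item[(A3)] $n^{-1}\sum_{i\ne j}M_{ij}^4\to0$.
\end{itemize}

Let $m_i(r)=r-\tau_i^2\phi_i(r)$. The \emph{adjusted residuals} are the unique vector $r=r(\mb y)$ such that
\begin{equation}\label{tap}
\phi(r)\in\cX^\perp,\qquad \mb y-m(r)\in\cX .
\end{equation}
To compute them, let $\hat\beta$ be the M-estimator whose $i$th loss has derivative $\phi_i\circ m_i^{-1}$, and take $r_i=m_i^{-1}(y_i-\mb x_i\hat\beta)$. These losses are strongly convex by Lemma \ref{stein}. They are the losses of \cite{BBEY}, with a separate parameter for each observation. The vector $r$ depends on $\mb y$ only through $\hat\ep$.

A \emph{score} is an array $g=(g_i)_{i\le n}$ that stays in a bounded subset of a fixed finite-dimensional space of even, polynomially bounded functions with mean zero under $f$. Under a \emph{local alternative with score $g$}, the $\ep_i/\sigma$ are independent with densities $f_{ni}$ satisfying
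\begin{equation}\label{dqm}
\sum_{i=1}^n\int\Big(\sqrt{f_{ni}}-\sqrt f-\frac{g_i\sqrt f}{2\sqrt n}\Big)^2\longrightarrow0 .
\end{equation}
Put $\psi(x)=xV'(x)-1$. By Taylor's formula, this covers the two usual kinds of heteroscedasticity.
\begin{itemize}
\item If $\sigma_i=\sigma\exp(a_in^{-1/2})$ with given bounded $a_i$, for instance functions of the covariates, then $g_i=a_i\psi$.
\item If $\sigma_i=\sigma\exp(a_in^{-1/4})$ with unobserved, bounded, centered i.i.d.\ $a_i$ independent of the $\xi_i$, then $g_i=\frac12\Var(a_1)(\psi^2-x\psi')$. These are the unstructured alternatives at which $T$ is aimed.
\end{itemize}

For a score $g$ define
\[
\bar g_i(r)=\E\big(g_i(\xi)\mid\xi+\tau_iZ=r\big),\qquad
\gamma_i=\int\bar g_i\chi_if_{\tau_i},\qquad d=\mb L^{-1}\mb N\gamma ,
\]
and then
\begin{equation}\label{info}
\cI_n(g)=\frac1n\sum_{i=1}^n\Big(\int\bar g_i^2f_{\tau_i}+\gamma_id_i\Big),\qquad
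F_g(\mb y)=\sum_{i=1}^n\big(\bar g_i(r_i)-d_i\phi_i'(r_i)\big).
\end{equation}
Let $\Delta_g=(F_g-\E_0F_g)/\sqrt n$, where $\E_0$ refers to $H_0$ with $\sigma=1$. The constant $\E_0F_g$ involves no unknown parameter and can be found by simulation.

To allow for the unknown $\sigma$, let $s_*$ minimize the quadratic function $s\mapsto\cI_n(g-s\psi)$, and put $g^*=g-s_*\psi$ and $\cI_n^*=\max\{\cI_n(g^*),0\}$. Define $\log\hat\sigma$ by rounding $\frac12\log\{|\hat\ep|^2/((n-p)\E\xi^2)\}$ to the nearest multiple of $n^{-1/2}$. Finally, $\Phi$ is the standard normal distribution function and $\Phi(z_\alpha)=1-\alpha$.

\begin{thm}\label{main}
Assume {\rm(A1)--(A3)}, fix $\alpha\in(0,1)$, and consider a local alternative with score $g$.
\begin{enumerate}
\item[(i)] Let $\sigma=1$, and let $\ell_n$ be the log-likelihood ratio of $\hat\ep$ under this alternative against $H_0$. Under $H_0$,
\[
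\ell_n=\Delta_g-\tfrac12\cI_n(g)+o_P(1),
\]
and $\Delta_g\stackrel d\to N(0,\cI)$ along every subsequence on which $\cI_n(g)\to\cI$.
\item[(ii)] Let $\varphi_n(\mb y)$ be any tests whose size under $H_0$, maximized over $\beta$ and $\sigma$, is at most $\alpha+o(1)$. For each $\sigma$ their power satisfies
\[
\inf_\beta\E\,\varphi_n\le\Phi\big(\sqrt{\cI_n^*}-z_\alpha\big)+o(1).
\]
\item[(iii)] If $\liminf\cI_n^*>0$, the test that rejects when $\Delta_{g^*}(\mb y/\hat\sigma)>z_\alpha\sqrt{\cI_n^*}$ has size $\alpha+o(1)$ and power $\Phi(\sqrt{\cI_n^*}-z_\alpha)+o(1)$, uniformly in $\beta$ and $\sigma$.
\end{enumerate}
\end{thm}

\begin{remark}
The first term of $\cI_n$ is the information one would have from observing each error with independent $N(0,\tau_i^2)$ noise. In the regression, this noise is made of the other errors, so its variance also responds to the alternative. The second term accounts for that response, which is transmitted by $\mb M\circ\mb M$. The test in (iii) is unchanged when $g$ is multiplied by a positive number, so one test is optimal along a whole ray of alternatives.
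\end{remark}

\begin{remark}
Standard normal errors give a check. Then $\mb M=\mb P$, $r_i=\hat\ep_i/p_{ii}$, $J=2I^2$, and $\phi_i'$ is constant. For $g_i=a_i\psi$ we recover the restricted likelihood score $\sum a_i(\hat\ep_i^2-p_{ii})$ and its variance $2a^\top(\mb P\circ\mb P)a$. For unstructured alternatives, $F_{g^*}$ is a multiple of $\sum(\hat\ep_i^4-6p_{ii}\hat\ep_i^2+3p_{ii}^2)$. When the leverages are equal, this is the linearization of $T$.
\end{remark}

\begin{remark}
Assumption (A2) puts us in the regime where information is lost. If $p=o(n)$ and the $g_i'$ are bounded, the Poincar\'e inequality on translates of $\cX$ gives $\E\Var(\sum g_i(\ep_i)\mid\hat\ep)\le Cp$, so the loss is negligible for every design. The theorem takes $f$ as known up to scale, and it does not cover skewed or heavy-tailed errors. Assumption (A3) requires no rate, but it excludes designs such as one-way layouts with bounded group sizes.
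\end{remark}

\subsection{Two examples}

\subsubsection{Equal leverages}
Suppose that (A2) holds and that
\[
n^{-1}\sum_{i,j}\big(p_{ij}-(1-\kappa)\delta_{ij}\big)^4\to0
\]
for some $\kappa\in(0,1)$. This is almost surely true for normal designs with $p/n\to\kappa$. It also holds for deterministic designs such as $\mb P=\frac12(\Id+\mb C/\sqrt{n-1})$, with $\mb C$ a symmetric conference matrix. Let $\tau$ solve $\tau^2I(\tau)=\kappa$, the equation of \cite{BBEY}. Proposition \ref{prop} with $\tau_i^0=\tau$ gives (A3).

Take $g_i=a_ig$ for one function $g$, and let $a_0$ and $s_a^2$ be the empirical mean and variance of the $a_i$. Suppose that $\sum_{j\ne i}p_{ij}^2(a_j-a_0)\to0$ in mean square over $i$, as it does for the conference design. The row sums of $\mb N$ tend in mean square to $\kappa/((1-\kappa)I^2)$. Hence $d$ is asymptotically constant, and
\[
\cI_n=(s_a^2+a_0^2)\int\bar g^2f_\tau+a_0^2\,\frac{(\int\bar g\chi f_\tau)^2}{2I(\tau)^2/\kappa-J(\tau)}+o(1).
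\]
In particular $\cI_n^*=s_a^2\int\bar\psi^2f_\tau+o(1)$ when $g=\psi$.

Compare this with the Breusch--Pagan statistic $\sum(a_i-a_0)\hat\ep_i^2$. Let $\E\xi^2=1$ and $\nu_4=\E\xi^4-3$. The squared ratio of its local mean shift to its null standard deviation is $4s_a^2/(2(1-\kappa)^{-2}+\nu_4)+o(1)$. Since $\int\bar\psi(r)r^2f_\tau(r)\,\dd r=2$, the Cauchy--Schwarz inequality and the bound $I(\tau)\ge(1+\tau^2)^{-1}$ give
\[
\int\bar\psi^2f_\tau\ \ge\ \frac4{2(1+\tau^2)^2+\nu_4}\ \ge\ \frac4{2(1-\kappa)^{-2}+\nu_4}.
\]
The last inequality is strict unless $f$ is normal. So this statistic is inefficient for every non-normal $f$ satisfying (A1).

\subsubsection{Unequal leverages}
Let $\mb x_i=s_i\tilde{\mb x}_i$, where $1/C\le s_i\le C$, the $\tilde{\mb x}_i$ are independent standard normal rows, and $p/n\to\kappa\in(0,1)$. Choose $\lambda$ so that $\tau_i^0=\lambda s_i$ satisfies $\sum(\tau_i^0)^2I(\tau_i^0)=p$, and use the weights $w_i=w(\tau_i^0)$. By concentration of quadratic forms, the weighted leverages $h_i$ almost surely satisfy
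\[
h_i/(1-h_i)=w_is_i^2\,\tr(\mb X^\top\mb W\mb X)^{-1}+o(1)
\]
uniformly in $i$. Since $\sum h_i=p$, the trace is $\lambda^2+o(1)$, and $\tau^0$ solves \eqref{design} approximately. Conditioning on all rows but one shows that $\max_{i\ne j}|M^0_{ij}|\to0$. By Proposition \ref{prop}, the theorem applies to almost every realization of this design, with $\tau_i-\lambda s_i\to0$ in mean square.

\section{Proof of the Main Theorem}

Until the last subsection we work under $H_0$ with $\sigma=1$. The score of the residuals is $\E(G\mid\hat\ep)$, where $G=\sum g_i(\ep_i)$. We first find the law of the adjusted residuals, and then study projection matrices whose weights depend on them. With these matrices we write $G-F_g$, up to a constant and a negligible error, as the divergence of a vector field with values in $\cX$. Such a divergence has conditional mean zero given $\hat\ep$, and the theorem follows. Divergences were used to bound the information of a marginal by Ball, Barthe and Naor \cite{BBN}.

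\subsection{The scalar model and the design equations}

Write $\Es$ for expectation in the scalar model $r=\ep+z$, where $\ep\sim f$ and $z\sim N(0,\tau^2)$ are independent, and put $\bar u=\Es(u\mid r)$. Functions are regarded as functions of $(\ep,r)$, and the subscripts $\ep$ and $r$ denote partial derivatives. Differentiating $f_\tau$ gives
\[
\bar\ep=m,\qquad k:=\Var_*(\ep\mid r)=\tau^2(1-\tau^2\phi'),\qquad \Es(z^2\mid r)=\tau^2+\tau^4\chi .
\]
Put $e=\ep-m=\tau^2\phi-z$ and $\cS b=(V'(\ep)-z/\tau^2)b-b_\ep$. Integration by parts gives
\begin{equation}\label{ibp}
\Es(u\,\cS b\mid r)=\Es(u_\ep b\mid r).
\end{equation}
Call $u$ \emph{regular} if each of its derivatives of order at least one is bounded. For arrays, the bounds are to be uniform in $i$ and $n$. Let $\ell_-$ and $\ell_+$ be the infimum and supremum of $V''$.

\begin{lemma}\label{stein}
Let $u$ be regular, and let $\tau$ range over a compact subset of $(0,\infty)$. There are bounded regular functions $b^u$ and $\varphi^u$ such that
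\[
\cS b^u=u-\bar u,\qquad V'\varphi^u-\varphi^u_\ep-\varphi^u_r=u-\Es(u\mid z).
\]
If $u$ is even then $b^u$ is odd. The function $t=b^\ep$ is even and satisfies $\cS t=e$, $\bar t=k$ and $\ell_-\le1/t-1/\tau^2\le\ell_+$. The function $\bar u$ is regular, with
\begin{equation}\label{condder}
\bar u'=\Es(u_r+tu_\ep/\tau^2\mid r).
\end{equation}
\end{lemma}

\begin{proof}
Let $U(x)=V(x)+(x-r)^2/(2\tau^2)$, and let $\dd X_s=-U'(X_s)\dd s+\sqrt2\,\dd B_s$ with $X_0=\ep$. The derivative of the solution of the Poisson equation for this diffusion is
\[
b^u(\ep,r)=\int_0^\infty\E\Big(u_\ep(X_s,r)\exp\Big\{-\int_0^sU''(X_q)\dd q\Big\}\Big)\dd s .
\]
By induction on the order, each derivative of $X_s$ in $(\ep,r)$ solves a linear equation with damping $U''\ge\ell_-$ and bounded forcing. It is therefore bounded uniformly in $s$. So each derivative of the integrand is at most a polynomial in $s$ times $e^{-\ell_-s}$, and $b^u$ is bounded and regular. The parity and the bounds on $t$ can be read from the formula. The same construction with $U=V$, at fixed $z$, gives $\varphi^u$. Finally, \eqref{ibp} gives $\bar t=k$, and it turns $\bar u'=\Es(u_r+ue/\tau^2\mid r)$ into \eqref{condder}. Iterating \eqref{condder} shows that $\bar u$ is regular.
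\end{proof}

We shall use three times the elementary fact that
\begin{equation}\label{psd}
0\preceq\mb Q\preceq[a],\quad q=\mb Q\vartheta\qquad\Longrightarrow\qquad\sum_i(q_i^2/a_i-q_i\vartheta_i)\le0 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop}]
Lemma \ref{stein} gives $w=1/\Es t-1/\tau^2\in[\ell_-,\ell_+]$ and $0<\tau^2\phi'<1$. Recall that $I=\Es\phi'$ and, by the heat equation, $\dd I/\dd\tau^2=-\Es\phi'^2$. Hence $\mathsf h(\tau)=\tau^2I=\tau^2w/(1+\tau^2w)$ is an increasing diffeomorphism onto $(0,1)$, and $1/w=1/I-\tau^2$ is nondecreasing.

Let $h_i(w)$ be the leverages of $\mb W^{1/2}\mb X$. Then \eqref{design} says that $h(w)=\mathsf h(\tau)$. We have $h_i/(1-h_i)=w_i\mb x_i(\sum_{j\ne i}w_j\mb x_j^\top\mb x_j)^{-1}\mb x_i^\top$. So (A2) keeps $h_i(w)$ away from $0$ and $1$ for $w\in[\ell_-,\ell_+]^n$. Brouwer's theorem on this cube gives a solution, and the bounds on $\tau_i$ follow.

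The map $\log w\mapsto h(w)$ is the gradient of $\log\det\mb X^\top\mb W\mb X$, which is convex in $\log w$ by the Cauchy--Binet formula. On the other hand, $\log w(\tau)$ is a nonincreasing, locally Lipschitz function of $\mathsf h(\tau)$. With $D=\log w-\log w^0$ this gives
\[
0\le\langle h(w)-h(w^0),D\rangle\le-|D|^2/C+|h(w^0)-\mathsf h(\tau^0)|\,|D| .
\]
This bounds $|D|$, hence $|\mb M-\mb M^0|$ and $|\tau-\tau^0|$, as claimed. It also proves uniqueness.

\emph{From here to the end of Section \ref{secscore} we multiply $y_i$ and $\mb x_i$ by $\sqrt{w_i}$.} This multiplies $\tau_i$ and $r_i$ by $\sqrt{w_i}$ and $d_i$ by $w_i$, and it conjugates $\mb L$ by $\mb W$. It leaves $G$, $F_g$, $\cI_n$ and the $\sigma$-field of the residuals unchanged. The errors now have potentials $V_i$ satisfying (A1) uniformly, and $\mb M$ becomes the new projection $\mb P$. With $\mb H=\Id-\mb P$ and $h=\di(\mb H)$ we have
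\begin{equation}\label{norm}
I=1-h,\quad\tau^2=h/I,\quad\Es t=\Es e^2=h,\quad\Es\phi^2=I,\quad\Es e\phi=0 .
\end{equation}
There is a constant $\theta<1$ such that $1-t/\tau^2$ and $\tau^2\phi'=1-k/\tau^2$ lie in $[1/C,\theta]$.

Since $\chi=\phi^2-\phi'$ and $\Es\phi^4=3\Es\phi^2\phi'$, we have $J=\Es\phi'^2+\Es\phi^2\phi'$. Thus $I^2\le J\le2\theta I/\tau^2$. For any vector $x$ put $q=Jx/2$ and $\vartheta=q/I^2-x$. Then $(\mb P\circ\mb P)\vartheta=q-I^2(\mb Lx)/2$, and $0\preceq\mb P\circ\mb P\preceq[I]$. By \eqref{psd},
\[
\sum_i\frac{J_ix_i^2}2\Big(1-\frac{\tau_i^2J_i}{2I_i}\Big)=\sum_i(q_i^2/I_i-q_i\vartheta_i)\le C|\mb Lx|\,(|\mb Lx|+|x|).
\]
Hence $|x|\le C|\mb Lx|$.
\end{proof}

\subsection{The asymptotic law of the adjusted residuals}

For a sequence of random vectors or matrices put $\|u\|=(n^{-1}\E|u|^2)^{1/2}$, and write $u\approx v$ if $\|u-v\|\to0$. A vector is \emph{bounded} if its entries are at most $C$ in absolute value, and a matrix is \emph{bounded} if its operator norm is at most $C$. Lipschitz constants are always uniform in $n$.

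We may write $\ep_i=\mathsf T_i(\omega_i)$ with $\omega$ standard normal and $\mathsf T_i$ odd and increasing. Caffarelli's contraction theorem \cite{Ca}, applied in both directions, gives $1/C\le\mathsf T_i'\le C$. Dropping the index, $q=\mathsf T''/\mathsf T'=V'(\mathsf T)\mathsf T'-\omega$ satisfies
\[
(qe^{-V(\mathsf T)})'=(V''(\mathsf T)\mathsf T'^2-1)e^{-V(\mathsf T)} .
\]
Since $e^{-V(\mathsf T)}$ is comparable to the normal density, integration from infinity shows that $\mathsf T''$ is bounded too. Functions of $\ep$ and of auxiliary normal variables satisfy the Poincar\'e inequality in $L^2$ and $L^4$ and the logarithmic Sobolev inequality, with constants free of $n$ \cite{BGL}. In particular the entries of an odd Lipschitz vector are uniformly subgaussian.

A bounded matrix $\mb Z$ is \emph{diffuse} if $n^{-1}\E\sum Z_{ij}^4\to0$. In that case $n^{-1}\sum_i\E\max_jZ_{ij}^2\to0$, and likewise for columns. A bounded matrix is \emph{soft} if its differential is a sum of boundedly many terms $\mb Z_1[\dd u]\mb Z_2$, where $u$ is Lipschitz, $\mb Z_1$ and $\mb Z_2$ are bounded, and at least one of them is diffuse. A vector $\lambda$ is \emph{centered} if it is bounded and Lipschitz and $\E\lambda\approx0$.

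\begin{lemma}\label{soft}
{\rm(a)} If $\mb Z$ is soft, then $\mb Z-\E\mb Z$ is diffuse.

{\rm(b)} If $\lambda$ is centered and $\mb Z\mb U$ is soft for every bounded deterministic $\mb U$, then $\E([\lambda]\mb Z)\approx0$.

{\rm(c)} If $\mb U_0,\dots,\mb U_s$ are deterministic and diffuse and $\lambda_1,\dots,\lambda_s$ are centered vectors, then $\mb U_0[\lambda_1]\mb U_1\cdots[\lambda_s]\mb U_s$ is diffuse.
\end{lemma}

\begin{proof}
(a) The quantity $|\nabla Z_{ij}|^2$ is at most $C$ times a sum of terms $\Gamma_{ij}=\sum_l(\mb Z_1)_{il}^2(\mb Z_2)_{lj}^2$. We have $\Gamma_{ij}\le C\max_l(\mb Z_1)_{il}^2$ and $\sum_j\Gamma_{ij}\le C$. So $\E\sum\Gamma_{ij}^2=o(n)$ if $\mb Z_1$ is diffuse, and the other case is symmetric. Now apply the $L^4$ Poincar\'e inequality.

(b) With $\mb U=\E([\lambda]\mb Z)$ we have $|\mb U|^2=\E\langle\lambda,\di(\mb Z\mb U^\top)\rangle$. By (a), this diagonal may be replaced by its mean at a cost $o(n)$. Then use $\E\lambda\approx0$.

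(c) Use induction on $s$. The factors in the differential are shorter products of the same kind, so the product is soft. Its mean is $\approx0$ by (b), applied to $\mb U_1\cdots[\lambda_s]\mb U_s$. Now use (a).
\end{proof}

An array of functions $u_i(\ep,r)$ is identified with the random vector $(u_i(\ep_i,r_i))_i$. Thus $\E u$ is its true mean, and $\Es u$ is the vector of its means in the $n$ scalar models.

\begin{lemma}\label{law}
The vector $r$ is an odd Lipschitz function of $\ep$. After $o(n)$ indices are deleted, the law of $(\ep_i,r_i,\ep_j,r_j)$ is at quadratic Wasserstein distance $o(1)$ from the product of the $i$th and $j$th scalar models, uniformly in $i\ne j$. In particular, $\E u\approx\Es u$ if the $u_i$ and their gradients are bounded by a common polynomial.
\end{lemma}

The system \eqref{design}--\eqref{tap} is a version of the adaptive TAP equations \cite{OW}. The proof uses a memory-free iteration as in \cite{CO,DLS}, and obtains its convergence from the covariance of successive iterates as in \cite{Bo}.

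\begin{proof}
Oddness follows from uniqueness. The derivatives of $\phi$ and $m$ lie in $[1/C,C]$. Splitting $\langle\phi(\tilde r)-\phi(r),m(\tilde r)-m(r)\rangle$ along $\cX\oplus\cX^\perp$ therefore gives, for every vector $\tilde r$,
\begin{equation}\label{stab}
|\tilde r-r|\le C|\mb H\phi(\tilde r)|+C|\mb P(\ep-m(\tilde r))| .
\end{equation}
In particular $r$ is Lipschitz.

Let $\mb B=[I]^{-1}(\mb P-[I])$, which is diffuse by (A3). The matrix $\mb B\mb B^\top$ has diagonal $\tau^2$. Its other entries are $(1-I_i-I_j)p_{ij}/(I_iI_j)$, so its off-diagonal part is diffuse. Let $\eta_i(\ep,z)=\phi_i(\ep+z)/I_i-z$. From \eqref{norm},
\begin{equation}\label{eta}
\Es\eta=\Es\partial_z\eta=0,\qquad\Es\eta^2=1,\qquad\tau^2\Es(\partial_z\eta)^2\le\theta/I-\tau^2\le\theta .
\end{equation}
Start from a standard normal vector $\eta^{(0)}$ independent of $\omega$, and set
\[
z^{(s)}=\mb B\eta^{(s)},\qquad\eta^{(s+1)}=\eta(\ep,z^{(s)}).
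\]
In Steps 1 and 2 the constants may depend on $s$.

\emph{Step 1.} Call an odd Lipschitz vector $Y$, a $C^2$ function of $(\omega,\eta^{(0)})$, \emph{nearly linear} if the Hessians $\nabla^2Y_i$ are bounded and
\[
n^{-1}\sum_i\E\big(|\nabla Y_i|_\infty^2+|\nabla^2Y_i|_{\rm op}^2\big)\to0 .
\]
We use the second order Poincar\'e inequality \cite[Theorem 2.2]{Ch}, as did \cite{LBE}. It says that a $C^2$ function $\Psi$ of a standard normal vector, with finite fourth moment, is within total variation distance
\[
2\sqrt5\,\big(\E|\nabla\Psi|^4\,\E|\nabla^2\Psi|_{\rm op}^4\big)^{1/4}/\Var\Psi
\]
of the normal law with the same mean and variance.

Let $Y$ and $\tilde Y$ be nearly linear. Apply this inequality to linear combinations of $\omega_i,\omega_j,Y_i,\tilde Y_j$, those with vanishing variance being trivial, and note that $\E\,\omega_lY_i=\E\,\partial Y_i/\partial\omega_l$. We find that outside $o(n)$ indices, uniformly in $i$ and $j$, the pair $(Y_i,\tilde Y_j)$ is asymptotically centered normal and independent of $(\ep_i,\ep_j)$. As the tails are subgaussian, this holds in Wasserstein distance.

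\emph{Step 2.} We prove by induction on $s$ that $\E\,\eta^{(s)}\eta^{(s)\top}\approx\Id$, and that $\mb U\eta^{(s)}$ is nearly linear for every diffuse deterministic $\mb U$. The case $s=0$ is clear. Assume the claim up to $s$.

For $l\le s$, the vector $z^{(l)}$ is nearly linear with covariance $\approx\mb B\mb B^\top$. By Step 1 and \eqref{eta}, $\lambda^{(l)}=\partial_z\eta(\ep,z^{(l)})$ is centered. By Lemma \ref{soft}(c), the matrices
\[
\mb Z^{(l)}=\mb U[\lambda^{(s)}]\mb B\cdots[\lambda^{(l)}]\mb B\quad(l\le s),\qquad\mb Z^{(s+1)}=\mb U,
\]
are diffuse. The Jacobians of $\mb U\eta^{(s+1)}$ in $\omega$ and in $\eta^{(0)}$ are sums of these matrices times bounded diagonal matrices. The Hessian of its $i$th entry is $\sum_{l\le s}\sum_jZ^{(l+1)}_{ij}\mb Q_j^{(l)}$, where $\mb Q_j^{(l)}$ is a quadratic form in $(\dd\omega_j,\dd z_j^{(l)})$ with bounded coefficients. Its norm is thus at most $C\sum_l\max_j|Z_{ij}^{(l+1)}|$. Hence $\mb U\eta^{(s+1)}$ is nearly linear.

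For $0\preceq\mb Q\preceq\Id$, let $x$ and $\tilde x$ be jointly normal standard vectors with cross-covariance $\mb Q$, independent of $\ep$. Define
\[
\cF(\mb Q)=\E\,\eta(\ep,\mb Bx)\,\eta(\ep,\mb B\tilde x)^\top ,
\]
a bounded matrix by the Poincar\'e inequality. Expansion in Hermite polynomials gives
\[
\cF(\mb Q)=\sum_{l\ge0}\Lambda_l\circ\varrho^{\circ l},\qquad\varrho=[\tau]^{-1}\mb B\mb Q\mb B^\top[\tau]^{-1},\qquad\Lambda_l\succeq0 .
\]
By \eqref{eta}, $\Lambda_0$ and $\Lambda_1$ are diagonal, $\sum_l(\Lambda_l)_{ii}=1$, and $\sum_ll(\Lambda_l)_{ii}\le\theta$. So $|\cF(\mb Q)_{ij}|\le\varrho_{ij}^2$ for $i\ne j$. It follows that $\cF(\Id)\approx\Id$, and that for $q\in[0,1]$ the matrix $\cF(q\,\Id)$ is $\approx$ a diagonal matrix with entries at least $1-\theta(1-q)$. By the Schur product theorem, $\cF$ preserves the order $\preceq$.

We claim that, for $l,l'\le s$,
\begin{equation}\label{se}
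\E\,\eta^{(l)}\eta^{(l')\top}\approx\mb Q\quad\Longrightarrow\quad\E\,\eta^{(l+1)}\eta^{(l'+1)\top}\approx\cF(\mb Q).
\end{equation}
Let $\mb U$ be the difference of the last two matrices. It is bounded, and by Step 1 its entries tend to zero uniformly outside $o(n)$ rows and columns. So $\mb U$ is diffuse, and $\mb U\eta^{(l'+1)}$ is nearly linear. Now
\[
|\mb U|^2=\sum_i\E\big\{\eta_i(\ep_i,z_i^{(l)})\,(\mb U\eta^{(l'+1)})_i\big\}-\sum_{i,j}U_{ij}\cF(\mb Q)_{ij}.
\]
The first sum is $o(n)$ by Step 1, normal integration by parts and $\Es\partial_z\eta=0$. The second is bounded by $C\sum_i\max_j|U_{ij}|=o(n)$. This proves \eqref{se}. The case $l=l'=s$, $\mb Q=\Id$ completes the induction.

\emph{Step 3.} We show that $\E\,\eta^{(s+1)}\eta^{(s)\top}\approx\mb Q_s$ for some $\mb Q_s$ with $(1-\theta^s)\Id\preceq\mb Q_s\preceq\Id$. Integration by parts gives $\mb Q_0=0$. Given $\mb Q_s$, the matrix $\cF(\mb Q_s)$ lies between $\cF((1-\theta^s)\Id)$ and $\cF(\Id)$. By monotonicity of eigenvalues, truncating its eigenvalues to $[1-\theta^{s+1},1]$ changes it by $o(\sqrt n)$ in Frobenius norm. By \eqref{se}, the truncated matrix serves as $\mb Q_{s+1}$.

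Hence $D=\eta^{(s+1)}-\eta^{(s)}$ satisfies $\limsup_n\|D\|^2\le2\theta^s$. For $\tilde r=\ep+z^{(s)}$, direct substitution gives
\[
\phi(\tilde r)=\mb P\eta^{(s)}+ID,\qquad\ep-m(\tilde r)=\mb H\eta^{(s)}+hD .
\]
So \eqref{stab} yields $\limsup_n\|\tilde r-r\|\le C\theta^{s/2}$, with $C$ free of $s$. By Steps 1 and 2, the assertion about pairs holds for $\tilde r$. Letting $s\to\infty$ slowly with $n$ proves it for $r$. The last assertion follows because the $r_i$ are uniformly subgaussian.
\end{proof}

\subsection{The expectation of products of weighted projections}

For a vector $a$ with $1/C\le a_i\le\tau_i^2-1/C$, define bounded symmetric matrices $\mb R_a$ and $\mb K_a$ by
\[
\mb R_a=\mb X\big(\mb X^\top[1/a-1/\tau^2]\mb X\big)^{-1}\mb X^\top=[a]+[a]\mb K_a[a].
\]
For any vectors $v$ and $\zeta$,
\begin{equation}\label{rel}
v\in\cX\ \text{ and }\ v/\tau^2-\zeta\in\cX^\perp\quad\Longleftrightarrow\quad\zeta=\mb K_a(v-a\zeta),
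\end{equation}
because both sides say that $v=\mb R_a(v/a-\zeta)$. The left side does not involve $a$. Therefore
\begin{equation}\label{res}
\mb K_a=\mb K_{\tilde a}+\mb K_{\tilde a}[a-\tilde a]\mb K_a,\qquad\dd\mb K_a=\mb K_a[\dd a]\mb K_a .
\end{equation}
Since $\mb R_h=\mb H$, the matrix $\mb A:=\mb K_h=[h]^{-1}(\mb H-[h])[h]^{-1}$ is diffuse, and $\mb A\circ\mb A=[\tau^{-4}]\mb N[\tau^{-4}]$.

By \eqref{tap}, the pair $(v,\zeta)=(e,-z/\tau^2)$ satisfies \eqref{rel}, where $z=r-\ep$. So does its differential. As $\dd e=\tau^2\phi'\dd\ep-k\,\dd z/\tau^2$, we obtain
\begin{equation}\label{jac}
\dd z=-[\tau^2]\mb K_k[\tau^2\phi']\,\dd\ep .
\end{equation}

Call a vector $u$ \emph{tame} if for every $\delta>0$ there is a bounded Lipschitz $\tilde u$ with $\limsup\|u-\tilde u\|\le\delta$. Tameness is preserved by sums and by multiplication with bounded Lipschitz vectors. We record three further facts.

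\begin{itemize}
\item[(T1)] If $u$ is tame, then $\limsup_n\|u1_{\{|u|>M\}}\|\to0$ as $M\to\infty$, the indicator being coordinatewise. Hence $au\approx0$ for every bounded vector $a\approx0$.
\item[(T2)] If $u$ is odd and tame, so is $\mb R_tu$. Indeed, odd Lipschitz vectors are tame, by truncation of their subgaussian entries. The approximants of $u$ may be taken odd, so $\mb Hu$ is odd and tame. Now $\mb R_t=C^{-1}\sum_{j\ge0}(\mb H[1-(1/t-1/\tau^2)/C])^j\mb H$ converges geometrically for large $C$, and $t$ is even.
\item[(T3)] The vector $d$ is tame. Indeed, $\mb N\gamma$ is bounded, and $\mb L$ and $\mb L^\top$ map bounded vectors to bounded vectors. Moreover $\mb L^{-1}=(\mb L^\top\mb L)^{-1}\mb L^\top$ is approximated in operator norm, uniformly in $n$, by polynomials in $\mb L$ and $\mb L^\top$.
\end{itemize}

\begin{lemma}\label{ladder}
Let $a_1,a_2\in\{t,k\}$, and write $\mb K_j=\mb K_{a_j}$ and $\lambda_j=a_j-h$. Then $\mb K_1$ and $\mb K_2$ are diffuse. If $u$ is tame, then $\mu=\E\{(\mb K_1\circ\mb K_2)u\}$ is tame and
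\[
(\mb K_1\circ\mb K_2)u\approx\mu\approx(\mb A\circ\mb A)\big(\E u+\Es(\lambda_1\lambda_2)\,\mu\big).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{law} and \eqref{norm}, $\lambda_j$ is centered. Put $\mb K(s)=\mb K_{h+s\lambda_j}$ for $s\in[0,1]$. By \eqref{res}, $\Id-s\mb A[\lambda_j]$ has the bounded inverse $\Id+s\mb K(s)[\lambda_j]$. So $\mb K(s)=(\Id-s\mb A[\lambda_j])^{-1}\mb A$ is analytic and bounded on a fixed complex neighborhood of $[0,1]$. Its Taylor coefficients at $0$ are diffuse by Lemma \ref{soft}(c).

The analytic functions $n^{-1}\E\sum_{i,l}K_{il}(1)^3K_{il}(s)$ are therefore uniformly bounded, and by H\"older's inequality each of their Taylor coefficients at $0$ tends to zero. By Vitali's theorem they tend to zero at $s=1$. Thus $\mb K_j$ is diffuse.

Since $\mb K_1\circ\mb K_2$ is bounded, we may assume that $u$ is bounded and Lipschitz. Then $\mb Y=\mb K_1[u]\mb K_2$ is bounded, its diagonal is $(\mb K_1\circ\mb K_2)u$, and
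\[
\dd\mb Y=\mb K_1[\dd\lambda_1]\mb Y+\mb K_1[\dd u]\mb K_2+\mb Y[\dd\lambda_2]\mb K_2 .
\]
So $\mb Y-\E\mb Y$ is diffuse, which gives the first approximation. By \eqref{res},
\begin{equation}\label{Y}
\mb Y=\mb A\big([u]+[\lambda_1]\mb K_1[u]+[u]\mb K_2[\lambda_2]+[\lambda_1]\mb Y[\lambda_2]\big)\mb A .
\end{equation}
The two middle terms have mean $\approx0$ by Lemma \ref{soft}(b), and so does $\mb K_2[\lambda_2]$.

For bounded deterministic $\mb U$, the matrix $\mb K_2[\lambda_2]\mb U$ is thus soft with mean $\approx0$, and hence diffuse. It follows that $(\mb Y-\E\mb Y)[\lambda_2]\mb U$ is soft: each term of its differential has $\mb K_1$ or $\mb Y-\E\mb Y$ on the left, or $\mb K_2[\lambda_2]\mb U$ on the right. Lemma \ref{soft}(b) and then Lemma \ref{law} give
\[
\E([\lambda_1]\mb Y[\lambda_2])\approx(\E\mb Y)\circ\E(\lambda_1\lambda_2^\top)\approx[\Es(\lambda_1\lambda_2)\,\mu].
\]
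Take expectations and diagonals in \eqref{Y}.
\end{proof}

\subsection{The score and its variance}\label{secscore}

For a vector field $v(\ep)$ put $\cD v=\sum_i(V_i'(\ep_i)v_i-\partial_iv_i)$. Integration by parts gives
\begin{equation}\label{boch}
\E(\Psi\,\cD v)=\E\langle\nabla\Psi,v\rangle,\qquad
\E(\cD v)^2=\E\Big(\sum_iV_i''v_i^2+\tr(\nabla v\,\nabla v)\Big).
\end{equation}
If $v$ takes values in $\cX$, the first identity also holds conditionally on $\hat\ep$. For fixed $n$, the fields constructed from $r$ below are smooth with bounded derivatives, so there are no boundary terms.

In this subsection the score $g$ is regular. Write $\mb K=\mb K_t$, $\mb R=\mb R_t$, $\varkappa=\di(\mb K)$ and $c=d/\tau^4$. The vector $\varkappa$ is bounded, and $\varkappa\approx0$ by Lemma \ref{ladder}. Define
\begin{gather*}
b=b^g+c\,b^t,\qquad\zeta=\mb Kb,\qquad v=b+t\zeta=\mb R(b/t)\in\cX,\\
u_1=b_\ep+t_\ep\zeta,\qquad u_2=b_r+t_r\zeta .
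\end{gather*}
All these vectors are tame by (T2) and (T3). By \eqref{res},
\begin{equation}\label{dz}
\dd\zeta=\mb K(u_1\dd\ep+u_2\dd r),\qquad\dd v=\mb R[1/t](u_1\dd\ep+u_2\dd r).
\end{equation}

\begin{lemma}\label{div}
We have the exact identity
\begin{equation}\label{exact}
\cD v=\sum_i(\cS b)_i-\langle\varkappa,tu_1\rangle .
\end{equation}
Let $R_i$ be the $i$th column of $\mb R$, and let $\rho=\mb R(t_\ep\varkappa)$. Then $\rho\approx0$ and $\cD R_i=e_i-\rho_i$. For every $i$ and every smooth $\Psi$,
\begin{equation}\label{hardy}
\E\,\rho_i^2\Psi^2\le C\,\E(\Psi^2+|\nabla\Psi|^2).
\end{equation}
\end{lemma}

\begin{proof}
Since $r$ is constant along $\cX$, we have $(\nabla r)\mb R=0$. So \eqref{dz} gives $\sum\partial_iv_i=\langle1+t\varkappa,u_1\rangle$. Next, $z/\tau^2=\phi-e/\tau^2$ with $\phi\in\cX^\perp$ and $e\in\cX$, so \eqref{rel} gives $\langle z/\tau^2,v\rangle=-\langle e,\zeta\rangle$. Hence
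\[
\cD v=\sum_i\big(\cS b+\zeta(\cS t-e)\big)_i-\langle\varkappa,tu_1\rangle ,
\]
and $\cS t=e$. This computation is valid for any bounded regular array in place of $b$. The array equal to $t_i$ at index $i$ and zero elsewhere gives the formula for $\cD R_i$. Clearly $\rho\approx0$.

It suffices to prove \eqref{hardy} with $e_i$ and with $\cD R_i$ in place of $\rho_i$. For $e_i$, which is subgaussian, it follows from the entropy inequality and the logarithmic Sobolev inequality. For $\cD R_i$, write $\Psi\,\cD R_i=\cD(\Psi R_i)+\langle R_i,\nabla\Psi\rangle$ and apply \eqref{boch}. Here $|R_i|\le C$, and $\nabla R_i=-\mb R[R_i]\nabla(1/t)$ has Frobenius norm at most $C$.
\end{proof}

The next lemma is where the equation defining $d$ enters.

\begin{lemma}\label{ident}
We have $(\mb K\circ\mb K)(tu_1)\approx c$ and $\E\langle g',v\rangle=\E G^2-n\,\cI_n(g)+o(n)$.
\end{lemma}

\begin{proof}
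Put $\mu_1=\E\{(\mb K\circ\mb K)(tu_1)\}$, $\mu_2=\E\{(\mb K\circ\mb K_k)(\tau^2u_2)\}$ and $\nu=\mu_1+\mu_2$. Define
\[
\zeta_*=-\mu_1z-\mu_2\tau^2\phi=\mu_1e-\nu\tau^2\phi,\qquad v_*=b+t\zeta_*,\qquad\zeta^\circ=\zeta-\zeta_* .
\]
The vector $\zeta^\circ$ is tame.

\emph{Step 1: $\E(\zeta^\circ u)\approx0$ for every odd regular $u$.} Differentiate the $i$th entries in the direction of the $i$th axis and in the direction $R_i$. By \eqref{jac}, \eqref{dz}, Lemma \ref{ladder} and (T1), as vectors indexed by $i$,
\begin{gather*}
\partial_iz_i\approx0,\qquad\partial_i\zeta_i\approx-(\mu_2\tau^2\phi')_i,\\
\langle R_i,\nabla z_i\rangle=-R_{ii}\approx-t_i,\qquad\langle R_i,\nabla\zeta_i\rangle\approx(t\mu_1)_i .
\end{gather*}
So both derivatives of $\zeta_i^\circ$ are $\approx0$.

Apply the first identity in \eqref{boch} to $\Psi=\zeta_i^\circ\varphi_i^u$ and the $i$th coordinate field. This gives $\E\{\zeta^\circ(u-\Es(u\mid z))\}\approx0$.

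Apply it next to $\Psi=\zeta_i^\circ\varphi_i$, with $\varphi=b^u/t$, and the field $R_i$. The term containing $\rho_i$ is negligible by the Cauchy--Schwarz inequality and (T1), because the vector $(\E\rho_i^2)^{1/2}$ is $\approx0$ and is bounded by \eqref{hardy}. Since $e\varphi-t\varphi_\ep=\cS b^u$, we get $\E\{\zeta^\circ(u-\bar u)\}\approx0$.

We may therefore replace $u$ by its conditional mean given $z$, then given $r$, and so on any fixed number of times. These operations preserve oddness and regularity. Conditioning a function of $r$ on $z$ does not increase its Lipschitz constant. By \eqref{condder}, conditioning a function of $z$ on $r$ multiplies that constant by at most $\theta$. After $s$ rounds the function is bounded by $C\theta^s|r|$, and Step 1 follows on letting $s\to\infty$.

\emph{Step 2: equations for $\mu_1$ and $\nu$.} By Step 1 and Lemma \ref{law}, $\E(\zeta u)\approx\Es(\zeta_*u)$ for bounded odd regular $u$. We use this with $u=tt_\ep$ and $u=t_r$. Since $\partial_\ep\zeta_*=\mu_1$ and $\partial_r\zeta_*=-\nu+\mu_2k/\tau^2$, integration by parts in the scalar model gives
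\begin{align*}
\E(tu_1)&\approx\Es\{t(\partial_\ep v_*-t\mu_1)\}=\Es(ev_*)-\mu_1\Es t^2,\\
\tau^2\E u_2&\approx\tau^2\Es(\partial_rv_*-t\,\partial_r\zeta_*)=\Es(zv_*)+\tau^2h\nu-\mu_2\Es k^2 .
\end{align*}
Insert these in Lemma \ref{ladder}, where $\Es(\lambda_1\lambda_2)$ equals $\Es t^2-h^2$ and $\Es k^2-h^2$ respectively. Put $q_1=\Es(ev_*)$ and $q_2=\Es(\phi v_*)$, and note that $\tau^2h-h^2=\tau^2h^2$. The first equation and the sum of the two become
\begin{equation}\label{sys}
\mu_1\approx(\mb A\circ\mb A)(q_1-h^2\mu_1),\qquad\nu\approx(\mb A\circ\mb A)(\tau^2q_2+\tau^2h^2\nu).
\end{equation}
Here $q_1$ and $q_2$ are affine functions of $(\mu_1,\nu)$.

\emph{Step 3: the pair $(c,2c)$ solves \eqref{sys} exactly.} For this pair, $e^2-2\tau^2\phi e=z^2-\tau^4\phi^2$ gives
\[
\cS v_*=g-\bar g+c(t-k)+e\zeta_*-ct=\Gamma-\bar\Gamma,
\]
where $\Gamma=g+c(z^2-\tau^2)$ and $\bar\Gamma=\bar g+d\chi$. Use \eqref{ibp} with $u=z^2$, $u=z\phi$ and $u=g$. In the second case use also $\Es(z\phi\Gamma)=\tau^2\Es(\phi'\Gamma)+2c\tau^2h$. We obtain
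\begin{gather}
\Es(zv_*)=\tfrac12\tau^4(\gamma+Jd)-d,\qquad\tau^2q_2=\tau^4(\gamma+Jd)-2hd,\notag\\
\Es(g'v_*)=\Es g^2-\Es\bar g^2-\gamma d .\label{gv}
\end{gather}
Since $q_1=\tau^2q_2-\Es(zv_*)$, it follows that
\[
2(q_1-h^2c)=\tau^2q_2+2\tau^2h^2c=\tau^4\big(\gamma+(J-2I^2)d\big).
\]
Both equations in \eqref{sys} thus reduce to $\mb Ld=\mb N\gamma$.

\emph{Step 4: stability.} Subtract this solution, and keep the same letters for the differences. They satisfy \eqref{sys} with $\zeta_*=\mu_1e-\nu\tau^2\phi$ and $v_*=t\zeta_*$. Put $\vartheta_1=q_1/h^2-\mu_1$ and $\vartheta_2=\tau^2(q_2/h^2+\nu)$. Then \eqref{sys} reads
\[
q_1\approx(\mb H\circ\mb H)\vartheta_1,\qquad q_2\approx(\mb H\circ\mb P)\vartheta_2 .
\]
By \eqref{norm} and Bessel's inequality, $\Es v_*^2\ge q_1^2/h+q_2^2/I$. Therefore, coordinatewise,
\begin{align*}
\Es\{t(1-t/\tau^2)\zeta_*^2\}&=\mu_1q_1-\nu\tau^2q_2-\Es v_*^2/\tau^2\\
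&\le(q_1^2/h-q_1\vartheta_1)+(q_2^2/I-q_2\vartheta_2).
\end{align*}
The left side is at least $(\mu_1^2+\nu^2)/C$. Since $0\preceq\mb H\circ\mb H\preceq[h]$ and $0\preceq\mb H\circ\mb P\preceq[I]$, \eqref{psd} shows that the right side has sum at most $o(n)$. So the differences are $\approx0$.

For the original vectors this means $\mu_1\approx c$ and $\nu\approx2c$. The first claim now follows from Lemma \ref{ladder}. The second follows from $\E(g'v)\approx\Es(g'v_*)$ and \eqref{gv}.
\end{proof}

\begin{lemma}\label{decomp}
We have $\Var(G-F_g-\cD v)=o(n)$.
\end{lemma}

\begin{proof}
By \eqref{exact}, $\cS b=g-\bar g+c(t-k)$ and $ck=c\tau^2-d\phi'$, the variable in question differs by a constant from
\[
\Psi=\langle\varkappa,tu_1\rangle-\langle c,t\rangle .
\]
Its differential is
\[
\dd\Psi=\langle(\mb K\circ\mb K)(tu_1)-c,\dd t\rangle+\langle\varkappa,\dd(tb_\ep)+\zeta\,\dd(tt_\ep)\rangle+\langle tt_\ep\varkappa,\dd\zeta\rangle .
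\]
We have $\mb K(tt_\ep\varkappa)=\rho/t-t_\ep\varkappa$. So Lemma \ref{ident}, (T1) and \eqref{dz} give
\begin{equation}\label{dPsi}
\dd\Psi=\langle a,\dd\ep\rangle+\langle\rho/t,u_1\dd\ep+u_2\dd r\rangle\qquad\text{with }a\approx0 .
\end{equation}
The last term contains products of two unbounded vectors, so the Poincar\'e inequality is not enough. We use a dual argument, as in \cite{BK}.

Solve the Poisson equation $\cD Y=\Psi-\E\Psi$ with $Y$ a gradient field. Then $\Var\Psi=\E\langle\nabla\Psi,Y\rangle$. Since $\nabla Y$ is symmetric, \eqref{boch} gives
\[
\E(|Y|^2+|\nabla Y|^2)\le C\,\Var\Psi .
\]
The same bound holds for $\tilde Y=(\nabla r)Y$. Indeed, by \eqref{jac} the differential of $\nabla r$ is a sum of two terms $\mb Z_1[\dd u]\mb Z_2$ with bounded factors and Lipschitz $u$. Each contributes $\mb Z_1[\mb Z_2Y]\nabla u$ to $\nabla\tilde Y$, and this has Frobenius norm at most $C|Y|$.

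Now split according to whether $|u_{1i}|\le M$, and apply \eqref{hardy} to each $Y_i$:
\[
\sum_i\E|\rho_iu_{1i}Y_i|\le C\sqrt{n\Var\Psi}\,\big(M\|\rho\|+\|u_11_{\{|u_1|>M\}}\|\big).
\]
By (T1) this is $o(\sqrt{n\Var\Psi})$. The same holds for $u_2$ and $\tilde Y$. Hence \eqref{dPsi} gives $\Var\Psi\le o(\sqrt n)\sqrt{\Var\Psi}$.
\end{proof}

\subsection{The proof of the main theorem}

All the variances below are bounded, and by passing to subsequences we may assume that they converge. Put
\[
S=\E(G\mid\hat\ep)/\sqrt n,\qquad D=G/\sqrt n-S,\qquad\upsilon_n=\E G^2/n-\cI_n(g).
\]
We first show that, for every real $s$,
\begin{equation}\label{three}
\E(S-\Delta_g)^2\to0,\quad\E S^2=\cI_n(g)+o(1),\quad
\E\big|\E(e^{{\rm i}sD}\mid\hat\ep)-e^{-s^2\upsilon_n/2}\big|\to0 .
\end{equation}

Let $g$ be regular. The statistic $F_g$ is a function of $\hat\ep$, and $\E(\cD v\mid\hat\ep)=0$. So Lemma \ref{decomp} gives the first statement, and also $D-\cD v/\sqrt n\to0$ in $L^2$. By Lemma \ref{ident},
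\[
\E D^2=\E(GD)/\sqrt n=\E\langle g',v\rangle/n+o(1)=\upsilon_n+o(1),
\]
which is the second statement.

Since $v$ is tame and $g'$ is bounded and Lipschitz, the Poincar\'e inequality shows that $\langle g',v\rangle/n-\upsilon_n\to0$ in $L^1$. Conditional integration by parts then gives, locally uniformly in $s$,
\[
\frac{\dd}{\dd s}\E(e^{{\rm i}sD}\mid\hat\ep)
=\frac{\rm i}{\sqrt n}\E(e^{{\rm i}sD}\cD v\mid\hat\ep)+o_{L^1}(1)
=-s\upsilon_n\E(e^{{\rm i}sD}\mid\hat\ep)+o_{L^1}(1).
\]
Integrating proves the third statement.

For a general score, approximate a basis of its finite-dimensional space within $\delta$ in $L^2(f)$ by even regular functions of mean zero. This changes $S$ and $D$ by $O(\delta)$ in $L^2$, and it changes $\cI_n$ and $d/\sqrt n$ by $O(\delta)$. Also $\bar g'={\rm Cov}_*(g,\ep\mid r)/\tau^2$, so $\Es\bar g'^2\le C\Es g^2$, and $\bar g'$ and $\bar g''$ are polynomially bounded. By the Poincar\'e inequality and Lemma \ref{law}, $\Delta_g$ changes by $O(\delta)+o(1)$ in $L^2$. Thus \eqref{three} holds for every score. We now return to the original units.

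\emph{Proof of} (i). This is an instance of the preservation of local asymptotic normality under loss of information \cite{LCY}, and we argue directly. By Lindeberg's theorem $G/\sqrt n=S+D$ is asymptotically normal. By \eqref{three} and division of characteristic functions, $S$ and $\Delta_g$ are asymptotically $N(0,\cI_n(g))$.

By \eqref{dqm} and Le Cam's second lemma, the likelihood ratio of the full error vector is
\[
\Lambda_n=\exp\{S+D-\E G^2/(2n)+o_P(1)\}.
\]
It is uniformly integrable, because it and its limit in law have mean one. Apply the last part of \eqref{three} to $\min(\Lambda_n,M)$, and let $M\to\infty$. This gives
\[
e^{\ell_n}=\E(\Lambda_n\mid\hat\ep)=\exp\{S+\upsilon_n/2-\E G^2/(2n)\}+o_P(1),
\]
which is (i).

\emph{Proof of} (ii). For $g=\psi$ we have $\E(G|\hat\ep|^2)=2(n-p)\E\xi^2$, while $\Var|\hat\ep|^2\le Cn$. So \eqref{three} and the Cauchy--Schwarz inequality give $\liminf\cI_n(\psi)>0$. Hence $s_*$ is well defined for large $n$, and bounded.

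By scaling, take $\sigma=1$ in the alternative. Compare it with the point of $H_0$ at which $\sigma=\exp(s_*/\sqrt n)$. That point satisfies \eqref{dqm} with score $s_*\psi$. Apply the Hunt--Stein theorem \cite[Chapter 8]{LR} to the translations $\mb y\mapsto\mb y+\mb X\beta$. It gives a test based on $\hat\ep$ whose size at that point is at most the maximal size of $\varphi_n$, and whose power is at least $\inf_\beta\E\,\varphi_n$.

By (i), the two laws of $\hat\ep$ are mutually contiguous, and their log-likelihood ratio is $\Delta_{g^*}$ plus a constant plus $o_P(1)$. It is asymptotically normal with variance $\cI_n^*$. The Neyman--Pearson lemma gives the bound.

\emph{Proof of} (iii). Write $\cI_n(\cdot,\cdot)$ for the symmetric bilinear form associated with $\cI_n$, so that $\cI_n(g^*,\psi)=0$. Let $s$ be a bounded deterministic sequence. Dilating the densities in \eqref{dqm} by $e^{s/\sqrt n}$ gives a local alternative with score $g+s\psi$. Labeling log-likelihood ratios by their scores, we have exactly
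\[
\ell_g(e^{-s/\sqrt n}\mb y)=\ell_{g+s\psi}(\mb y)-\ell_{s\psi}(\mb y).
\]
By (i) and contiguity,
\[
\Delta_g(e^{-s/\sqrt n}\mb y)=\Delta_g(\mb y)-s\,\cI_n(g,\psi)+o_P(1).
\]
The same holds with $\psi$ in place of $g$. By linearity, $\Delta_{g^*}(e^{-s/\sqrt n}\mb y)=\Delta_{g^*}(\mb y)+o_P(1)$.

The variable $\sqrt n\log(\hat\sigma/\sigma)$ is tight and takes values in a translate of the integers. With probability arbitrarily close to one, it therefore belongs to a deterministic set of boundedly many bounded values. Hence
\[
\Delta_{g^*}(\mb y/\hat\sigma)=\Delta_{g^*}(\mb y/\sigma)+o_P(1)
\]
along any sequence of parameters $(\beta,\sigma)$. The right side is asymptotically $N(0,\cI_n^*)$ under $H_0$. By Le Cam's third lemma, the alternative shifts its mean by $\cI_n(g^*,g)=\cI_n^*$. This gives the stated size and power. \qed

\end{document}
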